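\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\all}{[\ast]}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\lft}[2]{(#1\,{\Imp})_{#2}}
\newcommand{\rgt}[2]{({\Imp}\,#1)_{#2}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\Suc}{\mathrm{Suc}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\calc}{\mathbf{DHS}^{\ast}_{\Lambda}}

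\title{Dynamic Proof Theory for Arbitrary Epistemic Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerouvillois and Poggiolesi have proposed a cut-free calculus of dynamic
hypersequents for Dynamic Epistemic Logic (DEL) over S5. We extend their result
to a language with factual change and with the quantifier `after every
informative event' of arbitrary action model logic, taken without agent indices.
For each of the bases K, K45 and S5, and any finite set of agents, we give a
sound and complete calculus with finite derivations and the subformula property.
Its rules are height-preserving invertible. Weakening, contraction and, over S5,
merge are height-preserving admissible, and cut is shown admissible by a
syntactic argument. The quantifier is never instantiated by an event model: its
witnesses are finite trees of pointers into the hypersequent. For a
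quantifier-free formula of length $n$, proof search stops after
$2^{O(n^2\log n)}$ steps on each branch and returns a derivation or a finite
countermodel.
\end{abstract}

\noindent\textbf{Keywords:} proof theory; dynamic epistemic logic; arbitrary
action models; refinement quantifiers; hypersequents; cut-elimination.

\section{Introduction}

Dynamic Epistemic Logic (DEL) describes how the information of a group of agents
changes when an event takes place \citep{BMS,DHK}. A formula $[e]A$ speaks about
one event, which has to be given in advance. Many questions about communication
have a different form: one asks whether \emph{some} event achieves a goal, or
whether a property survives \emph{all} events. Arbitrary action model logic
\citep{Hales13} expresses them with a quantifier over event models, which we
write $\all A$.

The semantics of this quantifier is well understood. It agrees with the
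refinement quantifier of \citet{DF} and \citet{RML}. Over K, K45 and S5 it can
be eliminated by rewriting formulas into normal forms, which yields
Hilbert-style axiomatisations and decidability
\citep{HFD,Hales13,FHT,Hales16}. A survey is given by \citet{TBA}.

Sequent calculi, on the other hand, have been developed for the quantifier-free
language. There are display calculi \citep{Frittella}, labelled calculi
\citep{NOS} and calculi built on the reduction axioms \citep{WK,LS}, as well as
the tableaux of \citet{AS}. The S5 calculus of \citet{LS} needs a restricted
form of cut. Building on \citet{Pog08,Pog13} and on their calculus for public
announcements \citep{LPa}, \citet{LPb} proposed indexed dynamic hypersequents
with an event store. Their main result states that this format gives a sound and
complete calculus for DEL over S5, with invertible rules and admissible
structural rules, including cut. They ask about richer variants of DEL, and
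about countermodels and bounds on proof search. For the quantifier, the closest
systems we know are decision procedures for one-agent refinement logic over K
\citep{BDP}, notably the tableaux of \citet{AL} for its existential fragment.

The aim of this paper is to extend the result of \citet{LPb} to the quantified
language. We also allow the explicitly given events to change facts, as in
\citet{BEK}. The quantifier ranges over events that change no facts, and it is
not indexed by a group of agents. For each base
$\Lambda\in\{\mathrm{K},\mathrm{K45},\mathrm{S5}\}$ we construct a calculus
$\calc$ with the following properties.
\begin{enumerate}
\item It is sound and complete, its derivations are finite, and it has the
subformula property (Lemma~\ref{lem:sub}, Theorems~\ref{thm:sound}
and~\ref{thm:complete}).
\item All its rules are height-preserving invertible. Weakening, contraction
and, for S5, merge are height-preserving admissible
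(Corollary~\ref{cor:struct}).
\item Cut is admissible, by a syntactic transformation of derivations
(Theorem~\ref{thm:cut}).
\item For quantifier-free formulas, proof search terminates without
backtracking, with an explicit bound, and produces a finite countermodel when it
fails (Theorem~\ref{thm:search}).
\end{enumerate}
We know of no earlier cut-free sequent-style calculus for the quantified logic
over any of these bases.

The difficulty lies in the two rules for the quantifier. The semantics suggests
a right rule with one premise for each event model, and a left rule that guesses
an event model together with its preconditions. The first is infinitary and the
second destroys the subformula property. We avoid both by organising the event
store into trees of event variables, called \emph{sheets}. The right rule
creates an \emph{open} sheet, which describes part of an unknown update and may
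grow. The left rule creates a \emph{closed} sheet, which describes a whole
updated model, assembled from copies of worlds that the hypersequent can already
name. A sheet contains no formulas. A cut on the quantifier is reduced by
mapping the open sheet into the closed one.

We also have to change the right rule for knowledge of \citet{LPb}, because
their calculus, as printed, misses some validities of DEL
(Remark~\ref{rem:gap}). Our proofs are self-contained.

Section~\ref{sec:logic} presents the logic and shows that the quantifier has
finite witnesses. Section~\ref{sec:hyp} introduces hypersequents with sheets,
and Section~\ref{sec:calc} the calculus. Section~\ref{sec:adm} deals with the
structural rules, Section~\ref{sec:sc} with soundness, completeness and proof
search, and Section~\ref{sec:cut} with cut. Section~\ref{sec:concl} lists some
remaining questions.

\section{Dynamic Epistemic Logic with Arbitrary Events}\label{sec:logic}

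Fix a finite set of agents, a countable set of atoms, and a base
$\Lambda\in\{\mathrm{K},\mathrm{K45},\mathrm{S5}\}$.

\begin{definition}[Frames, models and trees]
A \emph{frame} is a set with a binary relation $R_a$ for each agent $a$. The
relations are arbitrary for K, transitive and Euclidean for K45, and equivalence
relations for S5. A \emph{model} is a frame with a valuation; we allow it to be
empty. A \emph{frame map} is a function preserving each $R_a$. A
\emph{morphism} $h:\N\to\M$ of models is a frame map such that $v$ and $h(v)$
always satisfy the same atoms.

Take a finite rooted tree whose edges point away from the root and are labelled
by one agent each. Let $R_a$ be the least relation of the required kind that
contains the $a$-edges. The resulting frame, together with these edges, is
called a \emph{tree}. A model on it is a \emph{tree model}.
\end{definition}

Frames are closed under products and under restriction to subsets. A function
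from a tree to a frame is a frame map as soon as it respects the edges. For K45
and S5, if $wR_av$ then $w$ and $v$ have the same $a$-successors.

\begin{definition}[Formulas]
Formulas are given by
\[
A::=p\mid\bot\mid\neg A\mid A\wedge A\mid K_aA\mid[e]A\mid\all A,
\]
where $e$ is an \emph{event}, that is, a point of an event model. An \emph{event
model} $E$ is a finite non-empty frame with previously constructed formulas
$\pre(e)$ and $\post(e,p)$ for each $e\in E$ and each atom $p$. The
postcondition $\post(e,p)$ is \emph{trivial} if it is $p$, and all but finitely
many must be trivial. Different event models have different events. An event
model is \emph{informative} if all its postconditions are trivial and its
preconditions contain neither $[e]$ nor $\all$.
\end{definition}

We write $\hat K_a$ for $\neg K_a\neg$. If $e\in E$, the preconditions and
non-trivial postconditions of $E$ count as subformulas of $[e]A$.

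\begin{definition}[Semantics]
Atoms, connectives and $K_a$ have their usual clauses. The model $\M\times E$ is
the restriction of the product frame to the pairs $(w,e)$ with
$\M,w\vDash\pre(e)$. An atom $p$ holds at $(w,e)$ iff $\M,w\vDash\post(e,p)$.
We put
\begin{align*}
\M,w\vDash[e]A &\quad\text{iff}\quad \M,w\vDash\pre(e)\text{ implies }
   \M\times E,(w,e)\vDash A,\text{ where }e\in E;\\
\M,w\vDash\all A &\quad\text{iff}\quad \M,w\vDash[e]A
   \text{ for every event $e$ of every informative event model.}
\end{align*}
A formula is \emph{valid} if it holds at every world of every model.
\end{definition}

\begin{definition}[Complexity]
Let $c(E)\geq1$ be the largest complexity of a precondition or postcondition of
$E$, and let
\begin{gather*}
c(p)=c(\bot)=1,\qquad c(\neg A)=c(K_aA)=c(A)+1,\qquad c(\all A)=c(A)+2,\\
c(A\wedge B)=\max(c(A),c(B))+1,\qquad c([e]A)=c(E)+c(A)+1\quad(e\in E).
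\end{gather*}
\end{definition}

For a finite set $Q$ of atoms, the \emph{$k$-type} of a world over $Q$ is
defined by recursion. The type $\tp_0(w)$ is the set of atoms of $Q$ true at
$w$. The type $\tp_{k+1}(w)$ consists of $\tp_0(w)$ and, for each agent $a$, the
set $\{\tp_k(v):wR_av\}$. There are finitely many $k$-types, and the
$(k+1)$-type determines the $k$-type. As usual, the $k$-type determines the
truth of the basic modal formulas over $Q$ of modal depth at most $k$. The first
lemma is a standard unravelling.

\begin{lemma}\label{lem:unravel}
For all $Q$, $k$ and $v\in\N$, there are a tree model $\T$ of height at most
$k$, with root $r$, and a morphism $g:\T\to\N$ such that $g(r)=v$ and
$\tp_k(r)=\tp_k(v)$. The size of $\T$ is bounded by a computable function of
$|Q|$ and $k$. If $\Lambda\neq\mathrm K$, no $a$-child in $\T$ has an $a$-child.
\end{lemma}

\begin{proof}
Start with $g(r)=v$. Let $t$ be a node of depth $j<k$ and let $a$ be an agent;
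if $\Lambda\neq\mathrm K$, assume that $t$ is not an $a$-child. For each
$(k-j-1)$-type found among the $a$-successors of $g(t)$, give $t$ one $a$-child,
and let $g$ send it to a successor of that type. Copy the valuation along $g$.
Then $g$ is a morphism and the size is bounded as stated.

We show by induction on $m$ that $\tp_m(t)=\tp_m(g(t))$ whenever $t$ has depth
$j\leq k-m$. This is clear for $m=0$. Suppose $j\leq k-m-1$ and fix $a$. Let $s$
be the parent of $t$ if $\Lambda\neq\mathrm K$ and $t$ is an $a$-child, and let
$s=t$ otherwise. The $a$-successors of $t$ are the $a$-children of $s$, together
with $s$ in the case of S5. They have depth at most $j+1$, so they have the same
$m$-types as their images, which are $a$-successors of $g(t)$. Conversely,
$g(t)$ and $g(s)$ have the same $a$-successors, and by construction every
$m$-type among these is the type of the image of an $a$-child of $s$.
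\end{proof}

The equivalence of (i) and (ii) below is a form of the known agreement between
event quantifiers and refinement quantifiers \citep{Hales13,FHT,Hales16}. We give
a direct proof, since our calculus depends on (iii). The formulas $\chi_t$ in it
are modal versions of the canonical queries of \citet{CM}.

\begin{lemma}[Finite witnesses]\label{lem:witness}
There is a computable function $s$ such that the following hold for every
formula $A$.
\begin{enumerate}
\item[(a)] If $Q$ contains the atoms of $A$, the truth of $A$ at a world depends
only on the $c(A)$-type of that world over $Q$.
\item[(b)] For all $\M$ and $w$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\M,w\nvDash\all A$;
\item[(ii)] there are a morphism $h:\N\to\M$ and $v\in\N$ with $h(v)=w$ and
$\N,v\nvDash A$;
\item[(iii)] the same holds with $\N$ a tree model with root $v$, of height at
most $c(A)$ and size at most $s(A)$.
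\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (a) for $A$ implies (b) for $A$. Let $Q$ be the set of atoms
of $A$. For informative $E$ the projection $\M\times E\to\M$ is a morphism, so
(i) implies (ii). Clearly (iii) implies (ii). Assume (ii).
Lemma~\ref{lem:unravel} with $k=c(A)$, together with (a), gives a tree model
$\T$ with $\T,r\nvDash A$ and a morphism $\T\to\M$ sending $r$ to $w$. This
proves (iii) and defines $s$. It remains to obtain (i) from this $\T$.

For $t\in\T$, let $\chi_t$ be the conjunction of the literals over $Q$ true at
$t$ and of the formulas $\hat K_a\chi_{t'}$, for all $a$ and all $a$-children
$t'$ of $t$. By induction, $\chi_t$ holds at a world $u$ iff some frame map from
the subtree rooted at $t$ preserves $0$-types and sends $t$ to $u$. In
particular $\M,w\vDash\chi_r$. We turn the frame of $\T$ into an informative
event model $E$ with $\pre(r)=\chi_r$ and with the following property:
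\begin{quote}
$(\dagger)$ if $\M,u\vDash\pre(t)$, then $\tp_0(u)=\tp_0(t)$, and whenever
$tR_at'$, some $a$-successor of $u$ satisfies $\pre(t')$.
\end{quote}

For K, take $\pre(t)=\chi_t$.

For K45, let $\psi_{t,a}=\bigwedge_{tR_at'}\hat K_a\chi_{t'}$, and take
$\pre(t)=\chi_t\wedge\psi_{t,a}$ when $t$ is an $a$-child. Then $\pre(t)$
implies $\psi_{t,b}$ for every $b$, since the $b$-successors of a node that is
not a $b$-child are its $b$-children. Suppose $u\vDash\pre(t)$ and $tR_bt'$.
Some $b$-successor $u'$ of $u$ satisfies $\chi_{t'}$. It has the same
$b$-successors as $u$, so it also satisfies $\psi_{t,b}=\psi_{t',b}$. As $t'$ is
a $b$-child, $u'\vDash\pre(t')$.

For S5, the direction of the edges does not affect the frame. Let $\pre(t)$ be
the formula $\chi_t$ computed after re-rooting $\T$ at $t$. It holds at $u$ iff
some frame map $g$ from the \emph{whole} of $\T$ preserves $0$-types and sends
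$t$ to $u$. If $tR_at'$, then $g(t')$ is the successor required by $(\dagger)$.

By $(\dagger)$, the map $(u,t)\mapsto t$ from $\M\times E$ to $\T$ preserves
$0$-types and sends the $a$-successors of $(u,t)$ onto those of $t$. Hence it
preserves all types. By (a), $\M\times E,(w,r)\nvDash A$, which gives (i).

We now prove (a) by induction on complexity. Atoms, connectives and $K_a$ are
immediate. Consider $[e]B$ with $e\in E$, and let $l=c(E)$. By the induction
hypothesis, $\tp_l(w)$ decides the preconditions of $E$ and its postconditions
for atoms in $Q$. An induction on $k$ then shows that $\tp_k(w,f)$ in
$\M\times E$ is determined by $f$ and $\tp_{k+l}(w)$. Indeed, the $a$-successors
of $(w,f)$ are the pairs $(w',f')$ with $wR_aw'$, $fR_af'$ and
$w'\vDash\pre(f')$. Taking $k=c(B)$ settles this case.

For $\all B$ we may take $Q$ to be the set of atoms of $B$, and we may use (b)
for $B$. Suppose that $\all B$ fails at $w$, and that $w'\in\M'$ has the same
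$c(B)$-type as $w$. Take a tree model $\T$ with root $r$ as in (iii). The
formula $\chi_r$ has modal depth at most $c(B)$ and holds at $w$, so it holds at
$w'$. Thus some frame map $\T\to\M'$ preserves $0$-types and sends $r$ to $w'$.
Changing the atoms outside $Q$ in $\T$ makes this map a morphism, and leaves $B$
false at $r$. So $\all B$ fails at $w'$.
\end{proof}

\section{Dynamic Hypersequents with Sheets}\label{sec:hyp}

We keep the picture of \citet{LPb}. A hypersequent has world-components, which
stand for worlds of an initial model. Each of them contains sequents marked by
sequences $\alpha$ of events and event variables, which stand for the same world
after the updates in $\alpha$. For S5, the indices of that paper arrange the
world-components as a tree in our sense, and we work with this tree directly.

What changes is the store. An event variable now stands for a world of a model
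that has a morphism to an earlier model, as in Lemma~\ref{lem:witness}(b). The
store records the image of this world, which we call its home.

\begin{definition}[Skeleton]
A \emph{skeleton} consists of a tree $W$ of \emph{world-components} and an
\emph{event store}. The store is a finite list $S_1,\dots,S_m$ of disjoint
trees, called \emph{sheets}, whose elements are \emph{event variables}. Each
sheet is marked \emph{open} or \emph{closed}, and has a support and a home map.
The \emph{layers} $\lambda$, and the frames $\Pos(\lambda)$ of their
\emph{positions}, are generated as follows.
\begin{enumerate}
\item The empty word $\epsilon$ is a layer, and $\Pos(\epsilon)=W$.
\item If $\lambda$ is a layer and $E$ an event model, then $\lambda E$ is a
layer. The frame $\Pos(\lambda E)$ is the full product of $\Pos(\lambda)$ and
$E$. Its elements are written $\pi e$.
\item The \emph{support} of $S_k$ is a layer $\lambda$ whose sheets are among
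$S_1,\dots,S_{k-1}$. Its \emph{home map} is a frame map
$\home:S_k\to\Pos(\lambda)$. Then $\lambda S_k$ is a layer, and
$\Pos(\lambda S_k)=\{\home(x)\,x:x\in S_k\}$, with the relations of $S_k$.
\end{enumerate}
\end{definition}

A position is thus a word $i\alpha$, with $i\in W$ and $\alpha$ a sequence of
events and variables. It determines its layer, and its non-empty prefixes are
positions. We use $e,f$ for events, $x,y$ for variables and $z$ for either. The
notation $\pi R_a\rho$ presupposes that $\pi$ and $\rho$ are in the same layer.

An \emph{occurrence} is an expression $\lft{A}{\pi}$ or $\rgt{A}{\pi}$. It
places $A$ in the antecedent, respectively the succedent, of the sequent at
$\pi$. That the events in $\pi$ can be executed is expressed by the set
\[
\Pre(\pi)=\{\lft{\pre(f)}{\sigma}:\ \sigma f\text{ is a prefix of }\pi
\text{ and $f$ is an event}\}.
\]
Prefixes need not be proper. For a set $X$ of positions, $\Pre(X)$ is the union
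of the sets $\Pre(\pi)$ with $\pi\in X$.

\begin{definition}[Hypersequent]
A \emph{hypersequent} $H$ is a skeleton with a finite multiset of occurrences,
such that $\Pre(\pi)\subseteq H$ whenever $\pi$ carries an occurrence or is the
home of a variable. We write $\Imp A$ for the hypersequent with one
world-component $i$, empty store, and the single occurrence $\rgt{A}{i}$.
\end{definition}

The occurrences at $i\alpha$ form what \citet{LPb} write as
$\sslash_\alpha\,\Gamma\Imp\Delta$ inside the world-component $i$. Their rules
(New) and (Recall) are absorbed by our definition. We interpret hypersequents
directly in models, without translating them into formulas.

\begin{definition}[Interpretation]\label{def:real}
A \emph{realisation} of a skeleton assigns to each layer $\lambda$ a model
$\M_\lambda$ and a partial map $\val{\cdot}:\Pos(\lambda)\to\M_\lambda$, subject
to three conditions.
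\begin{enumerate}
\item On $W$ the map is a total frame map.
\item $\M_{\lambda E}=\M_\lambda\times E$ and $\val{\pi e}=(\val\pi,e)$. This
value is defined exactly when $\val\pi$ is defined and satisfies $\pre(e)$.
\item If $S$ has support $\lambda$, the map is a total frame map on
$\Pos(\lambda S)$, and an isomorphism of frames if $S$ is closed. Moreover there
is a morphism $h_S:\M_{\lambda S}\to\M_\lambda$ such that, for all
$\pi x\in\Pos(\lambda S)$, the value $\val\pi$ is defined and equals
$h_S(\val{\pi x})$.
\end{enumerate}
An occurrence $\lft A\pi$ is \emph{correct} if $\val\pi$ is defined and
satisfies $A$. An occurrence $\rgt A\pi$ is \emph{correct} if $\val\pi$ is
defined and falsifies $A$. A \emph{countermodel} of $H$ is a realisation in
which all its occurrences are correct, and $H$ is \emph{valid} if it has none.
\end{definition}

The map $\val\cdot$ preserves each $R_a$ where it is defined. If $\val\pi$ is
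defined, all members of $\Pre(\pi)$ are correct. The hypersequent $\Imp A$ is
valid iff $A$ is.

\section{The calculus $\calc$}\label{sec:calc}

We write $H+\lft A\pi$ for the result of adding this occurrence \emph{together
with} $\Pre(\pi)$ to $H$, and likewise $H+\rgt A\pi$. For a new sheet $S$, the
hypersequent $H+S$ is obtained by appending $S$ to the store and adding
$\Pre(\home(S))$.

A left rule may refer to positions whose events cannot be executed. As in the
primed rules of \citet{LPb}, this possibility is covered by side premises. The
\emph{guards} of a finite set $X$ of positions of $H$ are the hypersequents
\[
H+\rgt{\pre(f)}{\sigma},\qquad
\text{where $f$ is an event and $\sigma f$ is a prefix of a member of $X$.}
\]

The right rule for $K_a$ has to consider an unknown successor of a position. In
$W$ and in an open sheet, such a successor receives a new name. In an event
model and in a closed sheet all the candidates are known, and we go through
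them.

\begin{definition}[Generic successors]
For a position $\pi$ of $H$ we define a finite set $\Suc_a(\pi)$. Each
$\rho\in\Suc_a(\pi)$ is a position in an extension of the skeleton, and $H^\rho$
denotes $H$ with this extended skeleton.
\begin{enumerate}
\item If $\pi\in W$, then $\Suc_a(\pi)=\{j\}$, where $j$ is added to $W$ as a
new $a$-child of $\pi$.
\item If $\pi=\pi'e$, then
$\Suc_a(\pi)=\{\rho'f:\rho'\in\Suc_a(\pi'),\ eR_af\}$, and
$H^{\rho'f}=H^{\rho'}$.
\item If $\pi=\pi'x$ with $x$ in an open sheet, then
$\Suc_a(\pi)=\{\rho'y:\rho'\in\Suc_a(\pi')\}$. Here $H^{\rho'y}$ is $H^{\rho'}$
with a new $a$-child $y$ of $x$, whose home is $\rho'$.
\item If $\pi=\pi'x$ with $x$ in a closed sheet, then
$\Suc_a(\pi)=\{\home(y)\,y:xR_ay\}$, and the skeleton is unchanged.
\end{enumerate}
\end{definition}

By induction, $\pi R_a\rho$ holds in $H^\rho$, so the home maps remain frame
maps. The homes of the new variables are prefixes of $\rho$, so
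$H^\rho+\rgt A\rho$ is a hypersequent. Closed sheets never grow.

\medskip\noindent\textbf{Axioms.} A hypersequent is an axiom if it contains some
$\lft\bot\pi$, or both $\lft pi$ and $\rgt pi$ for some $i\in W$.

\medskip\noindent\textbf{Rules.} Each rule has a conclusion $H$ containing the
principal occurrence shown. For a variable $x$ we put $\post(x,p)=p$.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llp{9.6cm}}
\hline
Rule & Principal & Premises\\
\hline
(Lat) & $\lft p{\pi z}$ & $H+\lft{\post(z,p)}\pi$\\
(Rat) & $\rgt p{\pi z}$ & $H+\rgt{\post(z,p)}\pi$\\
(L$\neg$) & $\lft{\neg A}\pi$ & $H+\rgt A\pi$\\
(R$\neg$) & $\rgt{\neg A}\pi$ & $H+\lft A\pi$\\
(L$\wedge$) & $\lft{A\wedge B}\pi$ & $H+\lft A\pi+\lft B\pi$\\
(R$\wedge$) & $\rgt{A\wedge B}\pi$ & $H+\rgt A\pi$ and $H+\rgt B\pi$\\
\hline
(LK) & $\lft{K_aA}\pi$ & $H+\lft A\rho$ and the guards of $\{\rho\}$, for a
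  chosen position $\rho$ with $\pi R_a\rho$\\
(RK) & $\rgt{K_aA}\pi$ & $H^\rho+\rgt A\rho$, for all $\rho\in\Suc_a(\pi)$\\
\hline
(L$[\cdot]$) & $\lft{[e]A}\pi$ & $H+\lft A{\pi e}$ and the guards of
  $\{\pi e\}$\\
(R$[\cdot]$) & $\rgt{[e]A}\pi$ & $H+\rgt A{\pi e}$\\
\hline
(L$\ast_1$) & $\lft{\all A}\pi$ & $H+\lft A{\pi x}$, for a chosen variable $x$
  of $H$ with home $\pi$\\
(L$\ast_2$) & $\lft{\all A}\pi$ & $H+S+\lft A{\pi x}$ and the guards of
  $\home(S)$, for a chosen new \emph{closed} sheet $S$ whose root $x$ has home
  $\pi$\\
(R$\ast$) & $\rgt{\all A}\pi$ & $H+\{x\}+\rgt A{\pi x}$, where $\{x\}$ is a new
  \emph{open} sheet and $x$ has home $\pi$\\
\hline
\end{tabular}
\end{center}

\noindent Every rule has finitely many premises. For K and K45, (RK) may have
none. Derivations are finite trees, and their height is defined as usual.

The complexity $c(\pi)$ of a position is the sum of $c(E)$ for each of its
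letters $e\in E$ and of $1$ for each of its variables. The \emph{rank} of an
occurrence of $A$ at $\pi$ is $c(\pi)+c(A)$; this adapts the measure of
\citet{LPb}. Note that
\begin{equation}\label{eq:rank}
c(\sigma)+c(\pre(f))\leq c(\pi)\qquad\text{whenever $\sigma f$ is a prefix of }\pi.
\end{equation}

\begin{lemma}[Subformula property]\label{lem:sub}
Every occurrence added by a rule has smaller rank than the principal occurrence.
Every formula in a derivation of $\Imp A$ is a subformula of $A$.
\end{lemma}

\begin{proof}
The first claim follows by inspection, using \eqref{eq:rank} and the fact that
all positions of a layer have the same complexity. For the second, go up the
derivation. The rules preserve the property that all formulas are subformulas of
$A$, and that all events in homes and in positions of occurrences belong to
event models occurring in $A$.
\end{proof}

\begin{example}
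Let $\Lambda=\mathrm{S5}$, and start from a single world-component $i$.

The sequent $p,\all\neg K_ap\Imp$ says that a true atom can become known. Apply
(L$\ast_2$) with a one-point closed sheet $\{x\}$; there are no guards. Then
(L$\neg$) gives $\rgt{K_ap}{ix}$. As the sheet is closed,
$\Suc_a(ix)=\{ix\}$. So (RK) adds $\rgt p{ix}$, and (Rat) reaches an axiom.

The sequent $K_ap\Imp\all K_ap$ says that a known atom stays known. Now
(R$\ast$) gives $\rgt{K_ap}{ix}$ with $\{x\}$ open. So (RK) creates a
world-component $j$ and a variable $y$ with home $j$, and adds $\rgt p{jy}$. We
reach an axiom by (Rat), followed by (LK) with $\rho=j$.
\end{example}

\begin{remark}\label{rem:gap}
Let $\Lambda=\mathrm{S5}$ and let $e$ be the public announcement of $p$, that
is, the only event of an informative event model, with $\pre(e)=p$. The formula
$[e]K_ap$ is valid. We derive it by (R$[\cdot]$), (RK) and (Rat), since the only
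premise of (RK) contains $\rgt p{je}$ and $\lft pj$.

It has no derivation with the rules printed in \citet{LPb}. There the right rule
for $K_a$ introduces a variable $\mathrm x$ with $e\sim_a\mathrm x$, and no rule
expresses that $\mathrm x$ must be $e$. The new world-component only ever
receives $\pre(\mathrm x)$ on the left and $p$ on the right, and the old one
never receives $p$ on the right. So no axiom is reached. This is why our (RK)
branches over the actual events.
\end{remark}

\section{Admissibility results}\label{sec:adm}

We write `hp' for `height-preserving'. We begin with generalised axioms.

\begin{lemma}\label{lem:id}
Every hypersequent containing both $\lft A\pi$ and $\rgt A\pi$ is derivable.
\end{lemma}

\begin{proof}
By induction on the rank of the pair. If $A$ is $\bot$, or $A$ is an atom and
$\pi\in W$, we have an axiom. Otherwise apply the right rule for $A$ and then,
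in each premise, the left rule. For $K_a$ choose the position just produced. For
$\all$ use (L$\ast_1$) with the variable just produced. Every resulting premise
contains a pair of the same form and of smaller rank. For the guards of
$\{\rho\}$, this holds because the right rule has added $\Pre(\rho)$.
\end{proof}

Weakening, contraction, merge and the replacement of an open sheet by a closed
one are all instances of one operation.

\begin{definition}[Substitution]
A \emph{substitution} $\varphi$ from one skeleton to another consists of a frame
map between their trees of world-components and, for each sheet $S$ of the first,
a frame map from $S$ to some sheet of the second. It acts on positions letter by
letter, fixing events. We require that
\begin{enumerate}
\item $\varphi(\home(x))=\home(\varphi(x))$ for every variable $x$;
\item every closed sheet is mapped isomorphically onto a closed sheet.
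\end{enumerate}
We write $\varphi:H\to H'$ if, in addition, the image of each occurrence of $H$
appears at least once in $H'$.
\end{definition}

A substitution sends positions to positions and preserves each $R_a$. It need
not be injective, and it may send an open sheet into a closed one.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\varphi$ be a substitution from the skeleton of $H$ to that of $H'$. Let
$\pi$ be a position of $H$, and let $\varphi(\pi)R_a\sigma$ in $H'$. Then, for
some $\rho\in\Suc_a(\pi)$, the substitution $\varphi$ extends to the skeleton of
$H^\rho$ with $\varphi(\rho)=\sigma$.
\end{lemma}

\begin{proof}
By induction on the length of $\pi$. If $\pi\in W$, send the new child to
$\sigma$. If $\pi=\pi'e$, then $\sigma=\sigma'f$ with $\varphi(\pi')R_a\sigma'$
and $eR_af$. Take $\rho=\rho'f$, with $\rho'$ given by the induction hypothesis.

Let $\pi=\pi'x$. Then $\sigma=\sigma'x'$ with $\varphi(x)R_ax'$ and
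$\sigma'=\home(x')$. Since home maps are frame maps,
$\varphi(\pi')R_a\sigma'$. If the sheet of $x$ is open, obtain $\rho'$ from the
induction hypothesis, take $\rho=\rho'y$, and put $\varphi(y)=x'$. This respects
the new edge and the new home. If the sheet is closed, then $x'=\varphi(y)$ for
some $y$ with $xR_ay$. Take $\rho=\home(y)\,y$.
\end{proof}

\begin{lemma}[Substitution]\label{lem:subst}
If $\varphi:H\to H'$ and $H$ has a derivation of height at most $n$, then so
does $H'$.
\end{lemma}

\begin{proof}
By induction on $n$. If $H$ is an axiom, so is $H'$. Otherwise apply the last
rule of the derivation to the image of its principal occurrence in $H'$. In (LK)
and (L$\ast_1$), choose the image of the position or variable chosen before. In
(L$\ast_2$) and (R$\ast$), take a fresh copy of the new sheet with home map
$\varphi\circ\home$, and extend $\varphi$ by the copying map. It suffices to
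show that each new premise receives a substitution from some old premise.

For all rules except (RK) this is immediate, because $\varphi$ commutes with
taking prefixes and fixes events. For (RK), consider a new premise
$(H')^\sigma+\rgt A\sigma$, with $\sigma\in\Suc_a(\varphi(\pi))$. The map
$\varphi$ is still a substitution into its skeleton, and there
$\varphi(\pi)R_a\sigma$. By Lemma~\ref{lem:lift}, $\varphi$ extends to some
$H^\rho$ with $\varphi(\rho)=\sigma$. This extension sends the old premise
$H^\rho+\rgt A\rho$ into the new one.
\end{proof}

\begin{corollary}\label{cor:struct}
Weakening (by occurrences, world-components or sheets), contraction and, for S5,
merge are hp-admissible. All rules are hp-invertible.
\end{corollary}

\noindent Here \emph{merge} passes from a hypersequent to any hypersequent
obtained by identifying related world-components, and related variables of open
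sheets whose homes become equal, and joining the sequents concerned.

\begin{proof}
The inclusion, the identity and the quotient map, respectively, are
substitutions. Each premise of a rule receives the inclusion substitution from
the conclusion.
\end{proof}

From now on we ignore multiplicities. The last lemma of this section removes a
closed sheet that carries no formula. It plays the part that the rule
(New$^{\mathrm e}$) plays in \citet{LPb}.

\begin{lemma}\label{lem:remove}
Let $S$ be a closed sheet that is new for $H$, with
$\Pre(\home(S))\subseteq H$. If $H+S$ is derivable, so is $H$.
\end{lemma}

\begin{proof}
By induction on the derivation of $H+S$. If $H+S$ is an axiom, so is $H$.

Suppose that the last rule is (L$\ast_1$), with principal occurrence
$\lft{\all A}\pi$ and a variable $x\in S$. If $x$ is the root of $S$, its
premise is the main premise of (L$\ast_2$) with conclusion $H$. The guards are
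derivable by Lemma~\ref{lem:id}, since $\Pre(\home(S))\subseteq H$. To cover an
arbitrary $x\in S$ in the same way, we make the following convention part of the
definition of $\calc$: \emph{in (L$\ast_2$), any element $x$ of $S$ with home
$\pi$ may be used in place of the root.} The preceding proofs do not use that
$x$ is the root, and all proofs below are given for this form of the rule.

Any other last rule makes no use of $S$, because no occurrence of $H+S$ is in a
layer containing $S$. Its premises are then of the form $H_k+S$, where the $H_k$
are the premises of the same rule applied to $H$. Use the induction hypothesis
and apply that rule.
\end{proof}

\section{Soundness and Completeness}\label{sec:sc}

\begin{theorem}[Soundness]\label{thm:sound}
Every hypersequent derivable in $\calc$ is valid.
\end{theorem}

\begin{proof}
Axioms have no countermodel. We show that a countermodel of the conclusion of a
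rule extends to a countermodel of one of its premises. For the atomic and
propositional rules and for (R$[\cdot]$), this is the relevant semantic clause,
or the fact that $h_S$ preserves atoms. For (L$\ast_1$), apply
Lemma~\ref{lem:witness}(b) to the morphism $h_S$ of the sheet of $x$. For
(R$\ast$), take $\N$, $h$ and $v$ from Lemma~\ref{lem:witness}(b)(ii), realise
the new sheet by $\N$ and $h$, and put $\val{\pi x}=v$.

Consider a rule with the guards of a set $X$. Suppose some member of $X$ has no
value. Its shortest prefix without a value has the form $\sigma f$ with $f$ an
event, since world-components and positions ending in a variable always have
values. Then $\pre(f)$ is false at $\val\sigma$, and we have a countermodel of a
guard. So suppose that all members of $X$ have values. For (LK) and
(L$[\cdot]$), the occurrence added in the main premise is then correct. For
(L$\ast_2$), realise $S$ by its own frame, giving $y$ the atoms of
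$\val{\home(y)}$. Then $y\mapsto\val{\home(y)}$ is a morphism, so $A$ holds at
$x$ by Lemma~\ref{lem:witness}(b).

For (RK), it suffices to show that if $\val\pi R_av$, then the realisation
extends to some $H^\rho$, with $\rho\in\Suc_a(\pi)$ and $\val\rho=v$. We keep
all models and morphisms, and argue by induction on $\pi$.
\begin{itemize}
\item If $\pi\in W$, give the new child the value $v$.
\item If $\pi=\pi'e$, then $v=(v',f)$ with $\val{\pi'}R_av'$ and $eR_af$. Obtain
$\rho'$ with value $v'$, and take $\rho=\rho'f$.
\item If $\pi=\pi'x$ with $x$ in an open sheet $S$, then
$\val{\pi'}R_ah_S(v)$. Obtain $\rho'$ with value $h_S(v)$, and put
$\val{\rho'y}=v$.
\item If $\pi=\pi'x$ with $x$ in a closed sheet, then
$v=\val{\home(y)\,y}$ for some $y$ with $xR_ay$, since the sheet is realised by
an isomorphism.\qedhere
\end{itemize}
\end{proof}

For completeness we saturate an underivable hypersequent, as \citet{BFK} do for
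static multi-agent S5. An \emph{instance} of a rule is given by its principal
occurrence and its chosen parameters. We consider only those instances of
(L$\ast_2$) in which $|S|\leq s(A)$, where $\all A$ is principal. Up to
renaming, each hypersequent is then the conclusion of finitely many instances.
In the notation of the table of rules, an instance is \emph{met} in $H$ in the
following cases.
\begin{itemize}
\item (RK): $H$ contains $\rgt A\rho$ for some $\rho$ with $\pi R_a\rho$.
\item (R$\ast$): $H$ contains $\rgt A{\pi x}$ for some variable $x$.
\item (L$\ast_2$): $H$ contains what one of the guards adds, or it contains a
closed copy of $S$ with the same homes together with $\lft A{\pi x'}$, where
$x'$ is the copy of $x$.
\item Any other rule: $H$ contains everything that one of the premises adds.
\end{itemize}
These notions, and Definition~\ref{def:real}, also make sense for the union of a
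sequence of hypersequents along a branch. We call a hypersequent or such a union
\emph{saturated} if it is not an axiom and all its instances are met.

\begin{lemma}\label{lem:sat}
Every saturated $H$ has a countermodel in which $\M_\epsilon$ has the frame $W$.
\end{lemma}

\begin{proof}
We define $\M_\lambda$ on a subframe of $\Pos(\lambda)$. Let $\M_\epsilon$ be
$W$, with $p$ true at $i$ iff $\lft pi\in H$. Let
$\M_{\lambda E}=\M_\lambda\times E$. Let $\M_{\lambda S}$ consist of the
$\pi x\in\Pos(\lambda S)$ with $\pi\in\M_\lambda$, and give $\pi x$ the atoms of
$\pi$. Then $h_S(\pi x)=\pi$ defines a morphism. Call a position \emph{real} if
it belongs to the model of its layer, and put $\val\pi=\pi$ for real $\pi$.

We show by induction on $r$ that all occurrences of $H$ of rank $r$ are correct.
By \eqref{eq:rank}, the induction hypothesis has two consequences for any
position $\rho$ with $c(\rho)<r$.
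\begin{enumerate}
\item[($\alpha$)] If $\Pre(\rho)\subseteq H$, then $\rho$ is real. This follows
by going along its prefixes.
\item[($\beta$)] If $\rho$ is real, then $H$ contains no
$\rgt{\pre(f)}\sigma$ with $\sigma f$ a prefix of $\rho$.
\end{enumerate}
Take an occurrence of rank $r$ at $\pi$. By ($\alpha$), $\pi$ is real. For
$\bot$, and for atoms at world-components, correctness follows from the choice
of the valuation and the fact that $H$ is not an axiom. For atoms elsewhere, for
the connectives, and for $K_aA$ and $[e]A$ on the right, it follows at once from
saturation and the induction hypothesis.

For $\lft{K_aA}\pi$, let $\rho$ be real with $\pi R_a\rho$. The instance of (LK)
with $\rho$ is met. By ($\beta$) it is not met through a guard, so
$\lft A\rho\in H$ and $A$ holds at $\rho$. The same argument, with $\rho=\pi e$
if this position is real, handles $\lft{[e]A}\pi$.

For $\rgt{\all A}\pi$, the formula $A$ is false at some $\pi x$, and
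$h_S(\pi x)=\pi$. So $\all A$ is false at $\pi$ by Lemma~\ref{lem:witness}(b).

Finally, suppose that $\lft{\all A}\pi\in H$ but $\all A$ is false at $\pi$ in
$\M_\lambda$. By Lemma~\ref{lem:witness}(b)(iii), there are a tree model $\T$ of
size at most $s(A)$, whose root falsifies $A$, and a morphism $\T\to\M_\lambda$
sending the root to $\pi$. The frame of $\T$, with this morphism as home map,
defines an instance of (L$\ast_2$). All its homes are real, so by ($\beta$) it
is not met through a guard. Thus $H$ has a closed copy $S$ of this sheet, with
$A$ on the left at its root. By the induction hypothesis $A$ is true there. But
$\M_{\lambda S}$ is isomorphic to $\T$, a contradiction.

So all occurrences are correct. By ($\alpha$) all homes are real, and hence we
have defined a realisation.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every valid hypersequent is derivable in $\calc$. In particular, a formula $A$
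is valid iff $\Imp A$ is derivable. It suffices to use (L$\ast_2$) with sheets
of size at most $s(B)$, where $\all B$ is its principal formula.
\end{theorem}

\begin{proof}
Let $H_0$ be underivable with sheets so bounded. Given an underivable $H_n$ and
an instance with conclusion $H_n$, let $H_{n+1}$ be an underivable premise of
it. The instance is met in $H_{n+1}$ and at all later stages. Instances remain
available as the hypersequent grows, so a queue lets us treat every instance
that ever appears. No $H_n$ is an axiom, and every instance over the union is an
instance over some $H_n$. So the union is saturated. Its countermodel restricts
to a countermodel of $H_0$, since the closed sheets of $H_0$ have not changed.
\end{proof}

Without the quantifier, this construction is a decision procedure.

\begin{theorem}[Proof search for DEL]\label{thm:search}
Let $A$ be a formula without $\all$, of length $n$ when its event models are
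written out. Starting from $\Imp A$, apply unmet instances, in any order, to
hypersequents that are not axioms. Every branch stops after
$2^{O(n^2\log n)}$ steps. The result is either a derivation, or has a leaf that
yields a model of $\neg A$ with $2^{O(n^2\log n)}$ worlds.
\end{theorem}

\begin{proof}
The store stays empty. By Lemma~\ref{lem:sub} and its proof, ranks are at most
$c(A)\leq n$, and at most $n$ formulas and $n$ events appear. Hence each
world-component contains at most $N=2n(n+1)^n$ distinct occurrences.

Let the \emph{level} of a world-component be the least number of steps along the
relations $R_a$ that lead to it from the initial one. Levels do not increase
along a branch. A rule adds occurrences of smaller rank, in the world-component
of the principal occurrence or in a successor of it. So level plus rank never
exceeds $n$. Every world-component contains an occurrence, so all levels are
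below $n$.

Once (RK) has been applied to $\rgt{K_aB}{i\alpha}$, that instance is met. For
K, each world-component therefore has at most $N$ successors. For K45 and S5,
all world-components $j$ connected to $i$ by $a$-edges have the same
$a$-successors as $i$. So the instance for $\rgt{K_aB}{j\alpha}$ is met as well.
Each such connected part therefore has at most $N$ edges, and each
world-component has at most $N+1$ $a$-successors. At most $n$ agents label
edges. In all cases there are at most $(n(N+1)+1)^n=2^{O(n^2\log n)}$
world-components.

An unmet instance adds a new occurrence to each of its premises, which bounds
the length of the branches. If the result is not a derivation, it has a
saturated leaf, and Lemma~\ref{lem:sat} applies.
\end{proof}

Guessing a branch gives a nondeterministic exponential-time test for
satisfiability. For K without factual change, this upper bound is due to
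\citet{AS}.

\section{Cut admissibility}\label{sec:cut}

Theorems~\ref{thm:sound} and~\ref{thm:complete} already imply that cut is
admissible. The following proof transforms derivations directly, and uses no
semantics.

\begin{theorem}\label{thm:cut}
For every hypersequent $H$ and position $\pi$ with $\Pre(\pi)\subseteq H$, the
rule
\[
\frac{H+\rgt A\pi\qquad\qquad H+\lft A\pi}{H}\ (\mathrm{Cut})
\]
is admissible in $\calc$.
\end{theorem}

\begin{proof}
Let $d_1$ and $d_2$ derive the two premises. We use a main induction on the rank
$r=c(\pi)+c(A)$, and a secondary induction on the sum of the heights of $d_1$
and $d_2$. The main induction hypothesis allows us to discharge guards, as
follows.

\smallskip\noindent\emph{Claim.} Let $X$ be a finite set of positions of $H$ of
complexity less than $r$. If $H+\Pre(X)$ and the guards of $X$ are derivable, so
is $H$.

\smallskip
List the prefixes of members of $X$ that end in an event as
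$\sigma_1f_1,\dots,\sigma_kf_k$, shorter ones first. Put $H_0=H$ and
$H_l=H_{l-1}+\lft{\pre(f_l)}{\sigma_l}$. Then $H_k=H+\Pre(X)$ and
$\Pre(\sigma_l)\subseteq H_{l-1}$. Weakening a guard gives
$H_{l-1}+\rgt{\pre(f_l)}{\sigma_l}$. If $H_l$ is derivable, a cut gives
$H_{l-1}$, and its rank is less than $r$ by \eqref{eq:rank}. Descending from
$l=k$ proves the claim.

\smallskip
We make one further preparation. If $d_1$ ends in a rule, each of its premises
has the form $G+\rgt A\pi$, where $G$ is $H$ with the additions made by that
rule. By Lemma~\ref{lem:subst}, $G+\lft A\pi$ has a derivation no higher than
$d_2$. So $G$ is derivable by the secondary induction hypothesis. The same holds
with $d_1$ and $d_2$ exchanged. We call these hypersequents $G$ the
\emph{reduced premises}.

Suppose that the cut occurrence is not principal in the last step of one of the
two derivations. If that step is an axiom, then $H$ is an axiom. Otherwise the
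same rule derives $H$ from the reduced premises. So assume that the cut
occurrence is principal in both. Then $A$ is not $\bot$, and we distinguish
cases.

\smallskip\noindent(1) \emph{$A$ is an atom $p$.} If $\pi\in W$, both premises
are axioms on $p$ at $\pi$. Then $H$ contains $\lft p\pi$ and $\rgt p\pi$, and
is an axiom. If $\pi=\sigma z$, the reduced premises are
$H+\rgt{\post(z,p)}\sigma$ and $H+\lft{\post(z,p)}\sigma$. A cut of smaller rank
gives $H$.

\smallskip\noindent(2) \emph{$A$ is $\neg B$ or $B\wedge C$.} For $\neg B$, cut
the two reduced premises on $B$. For $B\wedge C$, weaken $H+\rgt C\pi$ and cut
it against $H+\lft B\pi+\lft C\pi$. Then cut the result against $H+\rgt B\pi$.

\smallskip\noindent(3) \emph{$A$ is $[e]B$.} The reduced premises are
$H+\rgt B{\pi e}$, $H+\lft B{\pi e}$ and the guards of $\{\pi e\}$. A cut of
smaller rank gives $H+\Pre(\pi e)$, and the claim gives $H$.

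\smallskip\noindent(4) \emph{$A$ is $K_aB$.} From $d_2$ we have $H+\lft B\sigma$
and the guards of $\{\sigma\}$, for some $\sigma$ with $\pi R_a\sigma$. From
$d_1$ we have $H^\rho+\rgt B\rho$ for all $\rho\in\Suc_a(\pi)$.
Lemma~\ref{lem:lift}, applied to the identity, gives such a $\rho$ and a
substitution
\[
H^\rho+\rgt B\rho\ \longrightarrow\ H+\rgt B\sigma.
\]
The target is derivable by Lemma~\ref{lem:subst}. A cut of smaller rank gives
$H+\Pre(\sigma)$, and the claim gives $H$.

\smallskip\noindent(5) \emph{$A$ is $\all B$.} From $d_1$ we have
$H+\{y\}+\rgt B{\pi y}$, where $\{y\}$ is a new open sheet.

If $d_2$ ends in (L$\ast_1$), we have $H+\lft B{\pi x}$ for a variable $x$ of
$H$ with home $\pi$. Sending $y$ to $x$ and fixing everything else is a
substitution. So $H+\rgt B{\pi x}$ is derivable, and a cut of rank $r-1$ gives
$H$.

If $d_2$ ends in (L$\ast_2$), we have $H+S+\lft B{\pi x}$ and the guards of
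$X=\home(S)$, where $S$ is closed and $x\in S$ has home $\pi$. Sending $y$ to
$x$ maps the open sheet into $S$, and gives a substitution
\[
H+\{y\}+\rgt B{\pi y}\ \longrightarrow\ H+S+\rgt B{\pi x}.
\]
By Lemma~\ref{lem:subst} and a cut of rank $r-1$, the hypersequent $H+S$ is
derivable. Lemma~\ref{lem:remove} removes $S$ and leaves $H+\Pre(X)$. The
members of $X$ lie in the layer of $\pi$, so the claim gives $H$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Dynamic hypersequents can accommodate quantification over informative events,
over K, K45 and S5, while keeping the subformula property and the admissibility
of the structural rules and of cut. For $\Lambda=\mathrm{S5}$, without the
quantifier and with trivial postconditions, we recover the properties stated by
\citet{LPb}, for a calculus with a modified knowledge rule.
Theorem~\ref{thm:search} adds termination, countermodels and a bound on proof
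search for that fragment.

Two questions are left open here. We have not given a terminating search
strategy in the presence of $\all$, where the construction in
Theorem~\ref{thm:complete} may be infinite. We have also not treated the
quantifiers indexed by a group of agents, for which the other agents must keep
all their alternatives. In an infinite model a finite closed sheet cannot in
general keep them all, so a different left rule seems to be needed.

\begin{thebibliography}{99}\small

\bibitem[Achilleos and Lampis(2013)]{AL}
Achilleos, A., Lampis, M., 2013. Closing a gap in the complexity of refinement
modal logic. arXiv:1309.5184.

\bibitem[Aucher and Schwarzentruber(2013)]{AS}
Aucher, G., Schwarzentruber, F., 2013. On the complexity of dynamic epistemic
logic. In: Proceedings of TARK 2013. arXiv:1310.6406.

\bibitem[Baltag et~al.(1998)]{BMS}
Baltag, A., Moss, L., Solecki, S., 1998. The logic of public announcements,
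common knowledge, and private suspicions. In: Proceedings of TARK VII, 43--56.

\bibitem[van Benthem et~al.(2006)]{BEK}
van Benthem, J., van Eijck, J., Kooi, B., 2006. Logics of communication and
change. Information and Computation 204, 1620--1662.

\bibitem[B\'ilkov\'a et~al.(2025)]{BFK}
B\'ilkov\'a, M., Fussner, W., Kuznets, R., 2025. Agent interpolation for
knowledge. arXiv:2505.23401.

\bibitem[Bozzelli et~al.(2013)]{BDP}
Bozzelli, L., van Ditmarsch, H., Pinchinat, S., 2013. The complexity of
one-agent refinement modal logic. In: Proceedings of IJCAI 2013.

\bibitem[Bozzelli et~al.(2014)]{RML}
Bozzelli, L., van Ditmarsch, H., French, T., Hales, J., Pinchinat, S., 2014.
Refinement modal logic. Information and Computation 239, 303--339.

\bibitem[Chandra and Merlin(1977)]{CM}
Chandra, A., Merlin, P., 1977. Optimal implementation of conjunctive queries in
relational data bases. In: Proceedings of STOC 1977, 77--90.

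\bibitem[van Ditmarsch(2023)]{TBA}
van Ditmarsch, H., 2023. To be announced. Information and Computation 292.
arXiv:2004.05802.

\bibitem[van Ditmarsch and French(2009)]{DF}
van Ditmarsch, H., French, T., 2009. Simulation and information: quantifying
over epistemic events. In: Knowledge Representation for Agents and Multi-Agent
Systems, Springer, 51--65.

\bibitem[van Ditmarsch et~al.(2007)]{DHK}
van Ditmarsch, H., van der Hoek, W., Kooi, B., 2007. Dynamic Epistemic Logic.
Springer.

\bibitem[French et~al.(2014)]{FHT}
French, T., Hales, J., Tay, E., 2014. A composable language for action models.
In: Advances in Modal Logic 10. arXiv:1406.2103.

\bibitem[Frittella et~al.(2016)]{Frittella}
Frittella, S., Greco, G., Kurz, A., Palmigiano, A., Sikimi\'c, V., 2016. A
proof-theoretic semantic analysis of dynamic epistemic logic. Journal of Logic
and Computation 26.

\bibitem[Hales(2013)]{Hales13}
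Hales, J., 2013. Arbitrary action model logic and action model synthesis. In:
Proceedings of LICS 2013, 253--262.

\bibitem[Hales(2016)]{Hales16}
Hales, J., 2016. Quantifying over Epistemic Updates. PhD thesis, University of
Western Australia.

\bibitem[Hales et~al.(2012)]{HFD}
Hales, J., French, T., Davies, R., 2012. Refinement quantified logics of
knowledge and belief for multiple agents. In: Advances in Modal Logic 9.

\bibitem[Lerouvillois and Poggiolesi(2026a)]{LPa}
Lerouvillois, C., Poggiolesi, F., 2026a. Dynamic hypersequents for public
announcement logic. The Review of Symbolic Logic 19, 491--518.

\bibitem[Lerouvillois and Poggiolesi(2026b)]{LPb}
Lerouvillois, C., Poggiolesi, F., 2026b. Dynamic proof theory for dynamic
epistemic logic. arXiv:2609.37440.

\bibitem[Liu and Sano(2026)]{LS}
Liu, S., Sano, K., 2026. Sequent calculi for public announcement logic and
action model logic. Synthese 208, 1--46.

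\bibitem[Nomura et~al.(2020)]{NOS}
Nomura, S., Ono, H., Sano, K., 2020. A cut-free labelled sequent calculus for
dynamic epistemic logic. Journal of Logic and Computation 30, 321--348.

\bibitem[Poggiolesi(2008)]{Pog08}
Poggiolesi, F., 2008. A cut-free simple sequent calculus for modal logic S5. The
Review of Symbolic Logic 1, 3--15.

\bibitem[Poggiolesi(2013)]{Pog13}
Poggiolesi, F., 2013. From single agent to multi-agent via hypersequents. Logica
Universalis 7, 147--166.

\bibitem[Wirsing and Knapp(2023)]{WK}
Wirsing, M., Knapp, A., 2023. A reduction-based cut-free Gentzen calculus for
dynamic epistemic logic. Logic Journal of the IGPL 31.

\end{thebibliography}
\end{document}
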